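# Uniform and Minimax Estimation of Random Forest Prediction Error Distributions for Spatially Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forest prediction intervals for spatial data rest on an estimate of the conditional prediction error distribution. For the out-of-bag generalized kernel (OOBGK) estimator of Jun, Nettleton and Zhu, however, the available guarantee is pointwise consistency, without a rate, under stationary β-mixing errors. We prove finite-sample bounds that are uniform over covariates and locations. They allow response-dependent splits and generalized least squares leaf values, and they need no sample splitting. For trees that split on the covariates, we characterize uniform consistency under arbitrary dependence. For Gaussian fields, possibly nonstationary and long-range dependent, we allow spatial splits and show that local centering cancels the first-order effect of the field. Lower bounds show that the resulting rates are minimax up to logarithmic factors.

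## 1 Introduction

Random forests can estimate the distribution of a prediction error as well as the prediction itself. Meinshausen [11] used forest weights to estimate conditional distributions, and Elie-Dit-Cosaque and Maume-Deschamps [6] proved almost sure consistency for independent data. Lu and Hardin [10] weighted out-of-bag errors and proved pointwise consistency of a sample-splitting version of their estimator. Uniform results are known for quantile forests on exponentially mixing time series [17] and for distributional forests in a kernel metric [13].

For spatial data, Saha *et al.* [15] introduced generalized least squares forests (RF-GLS) and proved $L_2$ consistency for the mean. Young and Bühlmann [20] obtained pointwise minimax rates for related forests with independent clusters. Jiang and Xie [7] bounded the coverage error under stationary mixing errors, taking the accuracy of the fit and the size of the weights as assumptions. Sen and Saha [16] obtained exact coverage for elliptical errors with a correct working covariance. Our starting point is Theorem 2.1 of Jun, Nettleton and Zhu [8]. It asserts that the OOBGK estimator is consistent at each fixed point, under fourteen assumptions that include β-mixing, an additive mean and a diagonally dominant working precision matrix. None of these results determines how accurately the conditional error distribution can be estimated from spatial data.

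We consider the model
$$Y_i=m(X_i)+w(s_i)+e_i,\qquad z_i=(X_i,s_i)\in\mathcal X\times\mathcal S=[0,1)^p\times[0,L)^d .$$
The sites $s_i$ are distinct and nonrandom, $w$ is a random field, and $e_i$ has conditional distribution function $G(\cdot|z_i)$. We write $w_i=w(s_i)$, and all objects may depend on $n$. As in [8], the target is the law of $Y-m(x)$ at $z=(x,s)$,
$$F_E(t|z)=\mathbb E\,G(t-w(s)\,|\,z).$$
We measure error by $\|F\|=\sup_z\sup_t|F(t|z)|$. In this norm we find the minimax rate up to logarithms, both for general fields and for Gaussian fields, and we show that out-of-bag forests attain it. The main tool is a sup-norm stability bound for bootstrapped GLS trees that does not need diagonal dominance (Lemma A.2).

Three ideas come from earlier work. Concentration over all possible leaves is due to Wager and Walther [19]. Bettinger *et al.* [2] obtained optimal uniform regression rates by constraining leaf shapes. Residuals are known to cancel the leading effect of long memory; Lorek and Kulik [9] prove this for the unconditional error law of stationary linear time series.

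Section 2 defines the estimators and gives the upper bounds. Section 3 establishes optimality, Section 4 treats prediction intervals, and Section 5 concludes. Assumptions and proofs are in Appendix A.1.

## 2 Methods

### 2.1 GLS Random Forest Point Prediction

Let $W=\Gamma^{-1/2}$ be a working Cholesky factor and $Q=W^TW$. The working covariance $\Gamma$ need not be correct. For $b=1,\dots,B$, let $(n_{1b},\dots,n_{nb})$ be ordinary bootstrap counts, independent across trees and of the data. Put
$$Q_b=W^T\operatorname{diag}(n_{1b},\dots,n_{nb})W .$$

Tree $b$ partitions $\mathcal X\times\mathcal S$ into leaves $R=A\times S$, which are products of half-open intervals. We identify a function $f$ with the vector $(f(z_i))_{i\le n}$, and write $1_R$ for the indicator of $R$. As in [15], the tree fit $\hat m_b$ is constant on leaves and solves
$$1_R^TQ_b(Y-\hat m_b)=0\quad\text{for every leaf }R. \tag{1}$$
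The forest prediction is $\hat m=B^{-1}\sum_b\hat m_b$.

The partitions may depend on all the data and bootstrap counts in any way. We restrict only their geometry (Assumption 4). Covariate sides are at most of order $a$, spatial sides are of order $\ell$, and $\lambda\operatorname{vol}(R)\ge k$, where $\lambda=n/L^d$. Thus $k$ measures the leaf size, and $\ell=L$ means that there are no spatial splits.

For example, allow a cut only if both children keep covariate sides at least $a$ and spatial sides at least $\ell$. Draw the $m_{try}$ candidate coordinates among those admitting such a cut, and maximize the DART criterion of [15]. Stop when no cut remains. The resulting sides lie in $[a,2a)$ and $[\ell,2\ell)$.

### 2.2 Out-of-Bag Error Distributions

Let $R_b(z)$ be the leaf of tree $b$ containing $z$, and let $I_b(R)=\{i:z_i\in R,\ n_{ib}=0\}$. Let $\hat m_{OOB}(z_i)$ be the average of $\hat m_b(z_i)$ over the trees with $n_{ib}=0$, and put $\hat e_i=Y_i-\hat m_{OOB}(z_i)$. The weights of [10] and the OOBGK estimator of [8] are
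$$v_i(z)=\frac{\sum_b1\{i\in I_b(R_b(z))\}}{\sum_b|I_b(R_b(z))|},\qquad \hat F_n(t|z)=\sum_iv_i(z)\,\Psi\Big(\frac{t-\hat e_i}{h}\Big),$$
where $\Psi$ is the standard normal distribution function and $0<h\le1$. When these formulas are undefined, any distribution function may be returned.

We also use the centered version
$$\hat F_n^c(t|z)=\hat F_n(t+\hat\mu(z)\,|\,z),\qquad \hat\mu(z)=\sum_iv_i(z)\hat e_i .$$
It accompanies the bias-corrected prediction $\hat m+\hat\mu$ of [10]. The pairs $(\hat m,\hat F_n)$ and $(\hat m+\hat\mu,\hat F_n^c)$ give the same interval,
$$\hat I_\alpha(z)=\hat m(z)+\big[\hat F_n^{-1}(\alpha/2|z),\ \hat F_n^{-1}(1-\alpha/2|z)\big].$$

### 2.3 Uniform Error Bounds for Spatial Data

The results use conditions on the covariates and measurement errors (Assumption 1), the sites (Assumption 2), the working matrix (Assumption 3) and the leaves (Assumption 4). These involve a fixed constant $C_0\ge2$.

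Fix any $K\ge1$. *With high probability* means with probability at least $1-n^{-K}$ for $n\ge n_0$. The constants $c,C,n_0$ depend only on $C_0,K,p,d$ and, where it appears, $\theta$. Distances $|\cdot|$ are in the maximum norm. Let $\omega_m$ and $\omega_G$ be the suprema of $|m(x)-m(x')|$ and $\sup_t|G(t|z)-G(t|z')|$ over $|x-x'|\le C_0a$ and $|s-s'|\le C_0\ell$.

**Theorem 2.1** *Let Assumptions 1–4 hold with $\ell=L$. Suppose the $X_i$ are identically distributed and each $F_E(\cdot|z)$ has a density bounded by $C_0$. Define*
$$\bar w=\frac{1^TQw}{1^TQ1},\qquad M=1+\max_i|w_i|,\qquad H_n(t|z)=\frac1n\sum_iG(t-w_i+\bar w\,|\,z).$$

*(a) For any sites and any field, with high probability conditionally on $w$,*
$$\Big|\,\|\hat F_n-F_E\|-\|H_n-F_E\|\,\Big|\le C\Big(\omega_m+\omega_G+h\log\frac2h+\frac{M\log n}{\sqrt k}\Big).$$
*When the right side tends to zero in probability, $\hat F_n$ is therefore uniformly consistent if and only if $H_n$ is.*

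*(b) Suppose all $w(s)$ have the same mean-zero law. Let $\bar\chi=n^{-1}+n^{-2}\sum_{i\ne j}\chi_{ij}$, where $\chi_{ij}=\sup_{U,V}|\operatorname{Cov}(1\{w_i\in U\},1\{w_j\in V\})|$. Then*
$$\mathbb E\|H_n-F_E\|\le C\sqrt{\bar\chi}\,\log\frac2{\bar\chi}+C\int_0^\infty\min\{\bar\chi,\mathbb P(|w_1|>y)\}^{1/2}dy .$$

To compare with [8], take $e_i=0$ and let $w$ be the whole error process. The error assumptions of [8] give $\bar\chi\to0$, $M=O_p(\sqrt{\log n})$ and a finite moment of order greater than two. By dominated convergence the bound in (b) tends to zero. Hence $\|\hat F_n-F_E\|\to0$ in probability for every uniformly continuous $m$, provided $a\to0$, $h\to0$ and $k/\log^3n\to\infty$. This conclusion is uniform in $z$. It needs no additivity, no condition on the sites or the out-of-bag weights, and no further bandwidth condition.

The next theorem allows spatial splits and a target that varies in space. Under Assumption 5, the field is Gaussian with covariance bounded by $C_0(1+|s-s'|)^{-\theta}$ for some $\theta>0$. A parameter $\eta\in[0,1]$ measures how much the error law changes across the domain. Put
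$$\gamma=\min(\theta,d/2).$$

**Theorem 2.2** *Let Assumptions 1–5 hold with $\ell\ge1$ and $k=\lambda a^p\ell^d$. Suppose every covariate side of every leaf is at least $a$, and take $h=k^{-1/4}$. With high probability,*
$$\|\hat F^c_n-F_E\|\le C\Big(\omega_m^2+a+\frac{\eta\ell}{L}+k^{-1/2}+\ell^{-\gamma}\Big)\log^3n, \tag{2}$$
$$\|\hat F_n-F_E\|\le C\Big(\omega_m+a+\frac{\eta\ell}{L}+k^{-1/2}+\ell^{-\min(\theta,d)/2}\Big)\log^3n. \tag{3}$$

Centering squares the contribution of the mean function to the bound. When $\theta\le d/2$, it also squares the contribution of the field.

By a union bound, Theorems 2.1(a) and 2.2 remain valid if $W$ is selected from the data among $n^{C_0}$ nonrandom matrices satisfying the assumptions. This covers estimated covariance parameters rounded to a fine grid.

## 3 Optimality Results

We consider two classes of models satisfying Assumption 1.

- The class $\mathcal P_1$ has arbitrary fixed sites and a parameter $\chi\in[1/n,1]$. Its models meet the distributional conditions of Theorem 2.1, including those of (b), with $\bar\chi\le\chi$ and $\mathbb E\exp(w_1^2/C_0)\le2$. Both $|m(x)-m(x')|$ and $\sup_t|G(t|z)-G(t|z')|$ are at most $C_0|x-x'|$.
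- The class $\mathcal P_2$ has fixed sites and parameters $\theta,\eta$ as in Assumption 5. Its models satisfy that assumption and $|m(x)-m(x')|\le C_0|x-x'|^{1/2}$.

Define
$$r_1=\max\Big\{n^{-\frac1{p+2}},\ \chi^{1/2}\Big\},\qquad r_2=\max\Big\{n^{-\frac1{p+2}},\ \Big(\frac{\eta^d}{n}\Big)^{\frac1{p+d+2}},\ L^{-\gamma},\ \Big(\frac\eta L\Big)^{\frac\gamma{1+\gamma}}\Big\}.$$

**Theorem 3.1** *Let $C_0$ be sufficiently large in terms of $p,d,\theta$, and let $n\ge n_0$.*

*(a) For $j=1,2$, every point $z_0$ and every estimator $\tilde F$, even one that knows $m$,*
$$\sup_{\mathcal P_j}\mathbb E\sup_t|\tilde F(t)-F_E(t|z_0)|\ge c\,r_j .$$

*(b) Grow the trees as in the example of Section 2.1, with any $W$ satisfying Assumption 3. If $\ell=L$ and $a=h=n^{-1/(p+2)}$, then*
$$\sup_{\mathcal P_1}\mathbb E\|\hat F_n-F_E\|\le Cr_1\log^{3/2}n.$$
*If $a=r_2$, $\ell=L\min(1,r_2/\eta)$ and $h=(\lambda a^p\ell^d)^{-1/4}$, with $r_2/0=\infty$, then*
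$$\sup_{\mathcal P_2}\mathbb E\|\hat F^c_n-F_E\|\le Cr_2\log^3n.$$

The last two terms of $r_2$ do not involve $n$, so denser sampling of the same domain cannot reduce them. If $\theta\ge d$ and $m$ is Lipschitz, (3) shows that the original OOBGK estimator also attains $r_2\log^3n$. This case includes exponential and Matérn covariances.

## 4 Application to Prediction Intervals

The uniform bound gives conditional coverage even when the new response is correlated with the training data.

**Corollary 4.1** *Under the conditions of Theorem 2.2, let $Y(z)=m(x)+w(s)+e_0$, where $e_0\sim G(\cdot|z)$ is independent of $w$. For all $z$ and $\alpha\in(0,1)$, the error $|\mathbb P\{Y(z)\in\hat I_\alpha(z)\}-(1-\alpha)|$ is at most a constant times the right side of (3).*

The bounds above improve as leaves extend farther in space, until spatial heterogeneity takes over. The argument in [8] instead shrinks the leaves in every coordinate of $z$. For a field with a continuous component, this changes the limit. Let $\omega_w=\sup_{|s-s'|\le C_0\ell}|w(s)-w(s')|$.

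**Proposition 4.2** *Let Assumptions 1–4 hold, and let each $G(\cdot|z)$ have a density bounded by $C_0$. With high probability,*
$$\|\hat F_n-G\|+\sup_z|\hat m(z)-m(x)-w(s)|\le C\Big(\omega_m+\omega_G+\omega_w+h\log\frac2h+\frac{\log n}{\sqrt k}\Big).$$

Spatially small leaves thus absorb the field into the fit. The estimator then recovers the measurement error law $G$ instead of $F_E$.

## 5 Conclusion

We have replaced pointwise consistency of the OOBGK estimator by uniform finite-sample bounds, a characterization of consistency, and rates that are minimax up to logarithms. Stationarity, mixing, additivity and diagonal dominance are not needed for the main inequalities.

Our hypotheses are not weaker than those of [8] in every respect. We constrain the size of every leaf, whereas [8] uses the random-split conditions of [11]. We also impose the independence structure of Assumption 1. The logarithmic gap in Theorem 3.1 remains open, as does a data-driven choice of $a$ and $\ell$.

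## A Appendix

### A.1 Theoretical Results

We state the assumptions, prove the results of the main text, and then prove three supporting lemmas.

**Assumption 1** COVARIATES AND MEASUREMENT ERRORS. *The pairs $(X_i,e_i)$ are mutually independent and independent of $w$. Each $X_i$ has a density between $1/C_0$ and $C_0$ on $\mathcal X$. Each $G(\cdot|z)$ has mean zero and $\int\exp(t^2/C_0)\,G(dt|z)\le2$.*

The case $e_i=0$ is allowed. Theorem 2.2 does not need identical distributions. By conditioning, it therefore covers covariates correlated through a latent field independent of $w$, provided this assumption holds given that field.

**Assumption 2** SAMPLING SITES. *Each half-open box $S\subset\mathcal S$ with all sides at least $\ell$ contains between $\lambda\operatorname{vol}(S)/C_0$ and $C_0\lambda\operatorname{vol}(S)$ sites.*

This holds automatically when $\ell=L$.

**Assumption 3** WORKING MATRIX. *The $n\times n$ matrix $W$ is nonrandom. Its entries are bounded by $C_0$ in absolute value, and each row and column has at most $C_0$ nonzero entries. Moreover, $W_{ij}=0$ if $|s_i-s_j|>C_0\ell$, and the smallest eigenvalue of $Q$ is at least $1/C_0$.*

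For $\ell=L$, this follows from Assumptions 2 and 3 of [8], and it is strictly weaker. On a planar grid, let $W$ subtract from each value $\beta$ times the sum of its west and south neighbors. For $1/4\le\beta<1/2$ we have $Q\succeq(1-2\beta)^2I$, but $Q$ is not strictly diagonally dominant.

Define $Q^+$ and $Q_b^+$ like $Q$ and $Q_b$, with $W$ replaced by its entrywise absolute value $|W|$.

**Assumption 4** LEAVES. *We have $1\le B\le n^{C_0}$, $0<a\le1$ and $0<\ell\le L$. Every leaf $R$ has covariate sides at most $C_0a$, spatial sides in $[\ell,C_0\ell]$, and $\lambda\operatorname{vol}(R)\ge k$. In addition, one of the following holds:*

*(i) $k\ge n^{1/C_0}$;*

*(ii) $k\ge\log^2n$ and $Q^+_{ii}-\sum_{j\ne i}Q^+_{ij}\ge1/C_0$ for all $i$.*

We call a box with these geometric properties *admissible*. Case (ii) includes the standard forest, $W=I$.

**Assumption 5** GAUSSIAN FIELD. *We have $L\ge1$, and Assumption 2 holds with $1$ in place of $\ell$. The field is centered Gaussian, with $|\operatorname{Cov}(w(s),w(s'))|\le C_0(1+|s-s'|)^{-\theta}$. Each $G(\cdot|z)$ has two continuous derivatives bounded by $C_0$. For some $\eta\in[0,1]$,*
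$$\sup_t|G(t|z)-G(t|z')|+|\operatorname{Var}w(s)-\operatorname{Var}w(s')|\le C_0\big(|x-x'|+\eta|s-s'|/L\big).$$

Write $n(R)=\#\{i:z_i\in R\}$. Boxes cut out at most $n^C$ subsets of the sample. Since $K$ is arbitrary, we may intersect polynomially many high-probability events. Lemma A.1 shows that, with high probability, for all $b$ and all admissible $R$,
$$n(R)\asymp|I_b(R)|\asymp\sum_i\mathbb P(z_i\in R)\asymp\lambda\operatorname{vol}(R),\qquad \max_in_{ib}\le C\log n,\qquad 1_R^TQ_b^+1\le Cn(R), \tag{4}$$
$$|1_R^TQ_be|+\Big|\sum_{i\in I_b(R)}e_i\Big|\le C\sqrt{n(R)}\log n. \tag{5}$$
By (1) and Lemma A.2, with high probability every $f$ that is constant on the leaves of tree $b$ satisfies
$$\sup_z|\hat m_b(z)-f(z)|\le C\max_R\frac{|1_R^TQ_b(Y-f)|}{n(R)} . \tag{6}$$
Finally, a $v_i(z)$-weighted sum is a convex combination, over $b$, of plain averages over the sets $I_b(R_b(z))$.

**[Proof of Theorem 2.1]** Write $\bar w=\sum_ic_iw_i$. By Assumption 3, $\sum_ic_i=1$ and $|c_i|\le C/n$. Condition on $w$, and put $\tilde w_i=w_i-\bar w$ and $\delta=\omega_m+Mk^{-1/2}\log n$. Then $|\tilde w_i|\le CM$ and $1^TQ\tilde w=0$.

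**Bounding the Shift Term.** Let $P_X$ be the law of $X_i$. For a fixed $R=A\times\mathcal S$, the variable $1_R^TQ\tilde w$ has mean $P_X(A)\,1^TQ\tilde w=0$. Apply Lemma A.1(a) with $y=Q\tilde w/(CM)$, and Lemma A.1(b) with $y_r=(W1_R)_r(W\tilde w)_r/(CM)$. For all $b$ and all admissible $R$, we get
$$|1_R^TQ\tilde w|+|1_R^T(Q_b-Q)\tilde w|\le CM\sqrt{n(R)\log n}.$$
In (6), let $f$ equal $m(x_R)+\bar w$ on $R$, for any point $x_R\in A$. Then $Y-f$ differs from $\tilde w+e$ by at most $\omega_m$ in each coordinate. By (4) and (5), $|\hat m_b(z)-m(x)-\bar w|\le C\delta$. Hence
$$|\hat e_i-\tilde w_i-e_i|\le C\delta\quad\text{whenever }v_i(z)>0. \tag{7}$$

**Bounding the Variance Term.** Apply Lemma A.1(a) to the independent vectors $(X_i,\tilde w_i+e_i)$. Apply Lemma A.1(c) to the subsets cut out by the boxes $A\times(-\infty,t]$. With $\pi_n=(1-1/n)^n$, uniformly in $b$, admissible $R$ and $t\le\infty$,
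$$\#\{i\in I_b(R):\tilde w_i+e_i\le t\}=\pi_n\sum_i\int_AG(t-\tilde w_i|x',s_i)P_X(dx')+O\big(\sqrt{n(R)\log n}\big).$$
For $z\in R$, the main term is $\pi_nnP_X(A)\{H_n(t|z)+O(\omega_G)\}$. Divide by the count at $t=\infty$ and average over trees:
$$\sum_iv_i(z)1\{\tilde w_i+e_i\le t\}=H_n(t|z)+O(\omega_G+\delta). \tag{8}$$
For $h'=h\sqrt{2\log(1/h)}$, we have $1\{y\ge h'\}-h\le\Psi(y/h)\le1\{y\ge-h'\}+h$. With (7) and (8), this gives
$$H_n(t-\rho|z)-\rho\le\hat F_n(t|z)\le H_n(t+\rho|z)+\rho,\qquad\rho=C(\delta+\omega_G+h+h').$$
Since this holds for all $t$, it also holds with $\hat F_n$ and $H_n$ exchanged. Part (a) follows because $F_E(\cdot|z)$ is $C_0$-Lipschitz.

**Bounding the Field Term.** For (b) we follow the dyadic argument of [14, Chapter 7]. Let $Z$ be the empirical law of the $w_i$ minus their common law. Ibragimov's inequality states that $|\operatorname{Cov}(\varphi(w_i),\varphi(w_j))|\le4\chi_{ij}$ when $|\varphi|\le1$. Taking $\varphi=\sum_l\pm1_{U_l}$ with independent random signs gives $\sum_l\mathbb EZ(U_l)^2\le4\bar\chi$ for disjoint sets $U_l$.

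Let $N=\lceil\bar\chi^{-1/2}\rceil$. Take $\emptyset$, $\mathbb R$, and the open and closed left half-lines ending at the $l/N$ quantiles, $0<l<N$. These form a chain of at most $2N$ sets. Every left half-line lies between two members whose probabilities differ by at most $1/N$.

Group the successive differences of the chain into dyadic blocks. Each member is a disjoint union of at most one block per level, and blocks of one level are disjoint. Therefore
$$\mathbb E\sup_t|Z((-\infty,t])|\le C\sqrt{\bar\chi}\log(2N)+1/N .$$
Convolution with $G$ does not increase this distance, and the shift by $\bar w$ adds at most $C_0|\bar w|$. Finally,
$$\bar w=-\int\sum_ic_i\big(1\{w_i\le y\}-\mathbb P(w_1\le y)\big)dy .$$
The integrand is centered, with standard deviation at most $C\min\{\bar\chi,\mathbb P(|w_1|\ge|y|)\}^{1/2}$. This proves (b). ∎

**[Proof of Theorem 2.2]** Let $\Sigma$ be the covariance matrix of $(w_i)$, and put
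$$\tau_j^2=\ell^{-\min(j\theta,d)}+k^{-1}\ \ (j=1,2),\qquad\zeta=a+\eta\ell/L,\qquad\delta=\omega_m+\tau_1\log n.$$
We have $\tau_1^2\le2\tau_2$ and $\tau_2\le\ell^{-\gamma}+k^{-1/2}$. For (2), it thus suffices to bound the error by $C(\zeta+\tau_2\log^3n+\delta^2\log n)$. By (4), $n(R)\asymp|I_b(R)|\asymp k$ for admissible $R$.

**Bounding the Covariances.** Fix $i$ and $j\in\{1,2\}$, and let $y=(|\Sigma_{ii'}|^j)_{i'}$. Unit cubes contain at most $C\lambda$ sites, and Assumption 5 forces $L^d\le C_0n$. Summing over shells around $s_i$, the total of $y_{i'}$ over the sites in any box of side $C\ell$ is at most
$$C\lambda\sum_{1\le u\le\ell+1}u^{d-1-j\theta}+C\lambda\ell^{d-j\theta}\le C\lambda\ell^{d-\min(j\theta,d)}\log n .$$
The matrix $Q^+$ has bounded row sums and links only sites within distance $2C_0\ell$. The mean of $1_R^T(y+Q^+y)$ is therefore at most $Ca^p$ times this bound. Apply Lemma A.1(a), and then Lemma A.1(b) to the products $(|W|1_R)_r(|W|y)_r$. With high probability, for all $i,j,b$ and admissible $R$,
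$$1_R^Ty+1_R^TQ_b^+y\le Ck\tau_j^2\log n. \tag{9}$$

Let $B_i=\#\{b:n_{ib}=0\}$, which is binomial with success probability $\pi_n\ge1/4$. With high probability, $B\le CB_i\log n$ whenever $B_i\ge1$. This is trivial if $B\le C\log n$, and otherwise follows from Hoeffding's inequality.

From now on, condition on covariates and bootstrap counts satisfying this bound, (4), (9) and Lemma A.2. For $I=I_b(R)$, the submatrix $\Sigma_I$ satisfies
$$\|\Sigma_I\|_{op}\le Ck\tau_1^2\log n,\qquad\|\Sigma_I\|_F^2\le Ck^2\tau_2^2\log n.$$
Also $\operatorname{Var}(1_R^TQ_bw)\le Ck^2\tau_1^2\log n$, by (4) and (9).

Write $\operatorname{av}_I$ for the average over $i\in I$. For any polynomial-size family of arrays $(\psi_i)$ fixed by the conditioning, Lemma A.3 gives, with high probability and for all such $I$,
$$\big|\operatorname{av}_I\{\psi_i(w_i)-\mathbb E\psi_i(w_i)\}\big|\le\begin{cases}C\tau_1\log n&\text{if }|\psi_i'|\le1,\\ C\tau_2\log^2n&\text{if }|\psi_i''|\le1\text{ and }\mathbb E\psi_i'(w_i)=0.\end{cases} \tag{10}$$

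**Bounding the Shift Term.** Gaussian tails give $|1_R^TQ_bw|\le Ck\tau_1\log n$ for all $b$ and admissible $R$. Applying (6) with $f=m(x_R)$ on $R$, we obtain
$$\max_b\sup_z|\hat m_b(z)-m(x)|\le C\delta. \tag{11}$$
By (5), (10) and (11), $|\hat\mu(z)|\le C\delta$. Put $D_i=\hat m_{OOB}(z_i)-m(X_i)+\hat\mu(z)$. Then $|D_i|\le C\delta$ and $\hat e_i-\hat\mu(z)=w_i+e_i-D_i$. The centered residuals have weighted mean zero, so
$$\sum_iv_i(z)(D_i-w_i)=\sum_iv_i(z)e_i=O(k^{-1/2}\log n). \tag{12}$$

The shifts $D_i$ depend on all the responses, but they range over a small class. Let $R=R_b(z)$, $I=I_b(R)$ and $i_0=\min I$. For $i\in I$,
$$D_i=\hat\mu(z)+m(X_{i_0})-m(X_i)+\sum_{b'}\sum_{R'}\{\hat m_{b'}(R')-m(X_{i_0})\}\frac{1\{i\in I_{b'}(R')\}}{B_i},$$
where $R'$ runs over the leaves of tree $b'$ that meet $R$. Comparing volumes, each tree has at most $(3C_0)^{p+d}$ such leaves. By (11), each difference in braces is $O(\delta)$.

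Let $\mathcal V_I\subset\mathbb R^I$ consist of the vectors with entries
$$1,\qquad\frac{m(X_{i_0})-m(X_i)}\delta,\qquad\frac{B\,1\{i\in I_{b'}(R')\}}{B_i\log n}\quad(b'\le B,\ R'\text{ any box}).$$
This set is fixed by the conditioning. It has at most $n^C$ members, with entries bounded by $C$. We have shown that, for every $z$,
$$(D_i)_{i\in I}\in\mathcal D_I:=C\delta\log n\cdot\operatorname{conv}(\pm\mathcal V_I). \tag{13}$$

**Bounding the Variance Term.** It suffices to consider $t\in\{l/n:l\in\mathbb Z,\ |l|\le n^2\}$. Indeed, $F_E(\cdot|z)$ is centered with bounded density and variance, so monotonicity extends the bound to all $t$ at a cost $O(1/n)$.

We use the following consequence of symmetrization, contraction, the finite maximal inequality and bounded differences [3]. Let $\varphi_i$, $i\in I$, be independent random $\Lambda$-Lipschitz functions with values in $[0,1]$. Let $\mathcal D$ be the symmetric convex hull of $N$ vectors of Euclidean norm at most $V$. For $u\ge1$, with probability at least $1-\exp(-u)$,
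$$\sup_{D\in\mathcal D}\Big|\sum_{i\in I}\{\varphi_i(D_i)-\mathbb E\varphi_i(D_i)\}\Big|\le C\big(\Lambda V\sqrt{\log2N}+\sqrt{u|I|}\big).$$

Apply this, given $w$, to $\varphi_i(y)=\Psi((t+y-w_i-e_i)/h)$ and $\mathcal D_I$. Here $\Lambda\le k^{1/4}$ and $V\le C\delta\sqrt k\log n$. By symmetry of the kernel, $\mathbb E\varphi_i(y)=G(t+y-w_i|z_i)+O(h^2)$. Since $\delta k^{-1/4}\log^{3/2}n\le\delta^2+k^{-1/2}\log^3n$, we obtain
$$\hat F_n^c(t|z)=\sum_iv_i(z)G(t+D_i-w_i|z_i)+O(\delta^2+\tau_2\log^3n). \tag{14}$$

**Bounding the Field Term.** Put $F_i=F_E(t|z_i)$, $g_i=G'(t-w_i|z_i)$ and $\bar g_i=\mathbb Eg_i=F_E'(t|z_i)$. Taylor's formula gives
$$G(t+D_i-w_i|z_i)=F_i+\{G(t-w_i|z_i)-F_i+\bar g_iw_i\}+D_i(g_i-\bar g_i)+\bar g_i(D_i-w_i)+O(\delta^2).$$
We average the terms over $I$.

The term in braces is centered, and so is its derivative in $w_i$. Its average is $O(\tau_2\log^2n)$ by the second case of (10).

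For the next term, apply the first case of (10) to the arrays $(y_ig_i)$ with $y\in\mathcal V_I$, and use (13). Its average is $O(\delta\tau_1\log^2n)=O(\delta^2\log n)$.

For a standard normal $\xi$, the derivative of $\mathbb EG(t-\sqrt v\,\xi|z)$ in $v$ is bounded by $C_0/2$. Assumption 5 thus gives $\sup_t|F_E(t|z_i)-F_E(t|z)|\le C\zeta$ for $i\in I$. Put $\bar g=F_E'(t|z)$. Landau's inequality $\|\varphi'\|_\infty^2\le4\|\varphi\|_\infty\|\varphi''\|_\infty$ yields $|\bar g_i-\bar g|\le C\sqrt\zeta$.

Write $\bar g_i-\bar g=(\bar g_i-\bar g_{i_0})+(\bar g_{i_0}-\bar g)$. The first part depends only on $I$ and $t$, and the second is constant on $I$. By (10) and $|D_i|\le C\delta$,
$$\operatorname{av}_I\,(\bar g_i-\bar g)(D_i-w_i)=O(\delta\sqrt\zeta)=O(\zeta+\delta^2).$$

Averaging over trees and using (14), we find
$$\hat F_n^c(t|z)=F_E(t|z)+\bar g\sum_iv_i(z)(D_i-w_i)+O(\zeta+\tau_2\log^3n+\delta^2\log n).$$
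Now (12) proves (2). Since $\hat F_n(t|z)=\hat F_n^c(t-\hat\mu(z)|z)$, removing the centering costs at most $C\delta$. This proves (3), which is trivial when $\omega_m>1$. ∎

**[Proof of Theorem 3.1]** We begin with (b). For $\mathcal P_1$, apply Theorem 2.1 with $k=na^p=a^{-2}$. Here $\omega_m+\omega_G\le Ca$ and $\mathbb EM\le C\sqrt{\log n}$. The bound in Theorem 2.1(b) is at most $C\sqrt\chi\log n$.

For $\mathcal P_2$, write $r=r_2\le1$ and $k=nr^p(\ell/L)^d$. The definition of $r$ gives
$$\ell\ge1,\qquad\eta\ell/L\le r,\qquad k\ge r^{-2},\qquad\ell^{-\gamma}\le r. \tag{15}$$
Also $k\ge nr^{p+d}$, so $k\ge n^{2/(p+d+2)}$ and Assumption 4(i) holds. Since $\omega_m^2\le Cr$, (2) proves the claim. In both cases the exceptional event contributes at most $1/n$.

For (a) we use Le Cam's two-point bound [18, Theorem 2.2]. If two data laws have Kullback–Leibler divergence at most $C$ and their targets differ by $cr$, every estimator has expected error at least $c'r$ under one of them. We construct laws indexed by $\iota\in\{0,1\}$, with $m=0$ and uniform covariates. In each construction, $F_E(1|z_0)$ differs by at least $cr$ between the two laws.

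Consider $\mathcal P_2$. If $r$ equals one of the first two terms in its definition, then $k=r^{-2}$ in (15). Otherwise $\ell^{-\gamma}=r$. Let $\psi(s)=(r-\eta|s-s_0|/L)_+$, which vanishes on $\mathcal S$ beyond distance $\ell$ from $s_0$.

*Case $k=r^{-2}$.* Take $w=0$ and
$$G(\cdot|z)=N\big(0,\ 1+\iota(\psi(s)-|x-x_0|)_+\big).$$
The expected number of affected observations is at most $Ck$, and each contributes at most $Cr^2$ to the divergence.

*Case $\ell^{-\gamma}=r$ and $\theta\ge d/2$.* Take $G=N(0,1)$. Let $\phi_u$, $u\in s_0+\mathbb Z^d$, be the multilinear hat functions of this lattice, which sum to one. With independent standard normal $\xi_u$, put
$$w(s)=\sum_u\{\phi_u(s)(1+\iota\psi(u))\}^{1/2}\xi_u .$$
The covariance is bounded by $2$ and vanishes beyond distance $2$. The variance interpolates $1+\iota\psi$ and is $(d\eta/L)$-Lipschitz. Under both laws the data arise in the same way from the coefficients $(1+\iota\psi(u))^{1/2}\xi_u$. At most $C\ell^d$ relevant coefficients change law, so the divergence is at most $C\ell^dr^2=C$.

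*Case $\ell^{-\gamma}=r$ and $\theta<d/2$.* Take $G=N(0,1)$ and $w(s)=\{(1+\iota)\psi(s)\}^{1/2}\xi$, with one standard normal $\xi$. The covariance is at most $2\ell^{-\theta}$ and vanishes beyond distance $2\ell$. The variance is $(2\eta/L)$-Lipschitz, so Assumption 5 holds. The divergence is at most that between $N(0,2)$ and $N(0,1)$.

Now consider $\mathcal P_1$, with $r=r_1$. If $r=n^{-1/(p+2)}$, use the first construction with $\eta=0$. Otherwise $r^2=\chi\ge n^{-2/3}$. Take $e_i=0$ and let $\xi$ be Bernoulli with mean $1/2+\iota/4$. Given $\xi$, let the $w(s)$ be independent $N(0,1+r\xi)$.

The total variation distance between $N(0,1)$ and $N(0,1+r)$ is at most $r$, so $\chi_{ij}\le r^2/4$. Hence $\bar\chi\le\chi$ for large $n$. The divergence is at most that between the two Bernoulli laws. ∎

**[Proof of Corollary 4.1]** The variable $U=F_E(Y(z)-m(x)|z)$ is uniform on $(0,1)$. Coverage occurs exactly when $\hat F_n(Y(z)-\hat m(z)|z)\in[\alpha/2,1-\alpha/2]$. By (11), with high probability this quantity is within $\|\hat F_n-F_E\|+C\delta$ of $U$. The claim follows from (3). ∎

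**[Proof of Proposition 4.2]** Condition on $w$. Apply (6) with $f=m(x_R)+w(s_R)$ on $R$, where $(x_R,s_R)\in R$. By (4) and (5), both $|\hat m_b(z)-m(x)-w(s)|$ and $|\hat e_i-e_i|$ are at most $C(\omega_m+\omega_w+k^{-1/2}\log n)$. Lemma A.1(a) and (c), applied to $(z_i,e_i)$ as in (8), give
$$\sum_iv_i(z)1\{e_i\le t\}=G(t|z)+O(\omega_G+k^{-1/2}\log n).$$
The smoothing argument after (8) completes the proof. ∎

**Lemma A.1** *Let $y\in[-1,1]^n$, $I\subset\{1,\dots,n\}$ and $u>0$ be fixed.*

*(a) Let $V_i$ be independent random vectors of dimension at most $p+d+1$, and let $\nu(R)=\sum_i|y_i|\mathbb P(V_i\in R)$. With high probability, all boxes $R$ satisfy*
$$\Big|\sum_iy_i\big(1\{V_i\in R\}-\mathbb P(V_i\in R)\big)\Big|\le C\big(\sqrt{\nu(R)\log n}+\log n\big).$$

*(b) With probability at least $1-2\exp(-u)$, we have $|\sum_r(n_{rb}-1)y_r|\le C(\sqrt{u\|y\|_1}+u)$.*

*(c) With probability at least $1-2\exp(-u)$, we have $\big|\#\{i\in I:n_{ib}=0\}-\pi_n|I|\big|\le\sqrt{u|I|}$.*

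*Parts (b) and (c) also hold conditionally on the data. Under Assumptions 1–4, (4) and (5) hold with high probability.*

**[Proof of Lemma A.1]** For (a), treat positive and negative parts separately, so that $y\ge0$. In each coordinate, choose at most $n$ quantile points such that every complementary open interval has marginal $\nu$-mass at most one. There are at most $n^C$ boxes whose sides are unions of these points and intervals. Every box lies between two of them whose masses differ by at most $C$. Apply Bernstein's inequality to each.

For (b), $\sum_rn_{rb}y_r$ is a sum of $n$ independent variables bounded by one, with total variance at most $\|y\|_1$. Bernstein's inequality applies again. For (c), the indicators $1\{n_{ib}=0\}$ are negatively associated, so Hoeffding's inequality holds for them [5].

The comparisons in (4) follow from (a), (c), Assumptions 1 and 2, and $k/\log n\to\infty$. Its other two bounds follow from (b), applied to unit vectors and to the products $(|W|1_R)_r(|W|1)_r$. They imply $\|Q_b1_R\|_1\le Cn(R)$ and $\|Q_b1_R\|_\infty\le C\log n$, so $\|Q_b1_R\|_2^2\le Cn(R)\log n$. Given the covariates and counts, the $e_i$ are independent, centered and sub-Gaussian. A union bound gives (5). ∎

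**Lemma A.2** *Under Assumptions 1–4, the following holds with high probability. For every $b$, every partition into admissible boxes, and every $f$ constant on these boxes,*
$$\sup_z|f(z)|\le C\varrho,\qquad\text{where }\varrho=\max_R|1_R^TQ_bf|/n(R).$$

**[Proof of Lemma A.2]** We work on the event (4) and normalize $\sup|f|=1$. We must show $\varrho\ge c$.

Under Assumption 4(ii), take a leaf $R$ on which $|f|=1$. Then
$$|1_R^TQ_bf|\ge\sum_rn_{rb}y_r,\qquad y_r=\sum_{i:z_i\in R}|W_{ri}|\Big(2|W_{ri}|-\sum_j|W_{rj}|\Big).$$
Here $|y_r|\le C$, $\|y\|_1\le Cn(R)$ and $\sum_ry_r\ge n(R)/C_0$. Lemma A.1(b) gives $\varrho\ge1/(2C_0)$.

Now suppose Assumption 4(i). We first bound $f$ in mean square at each location. We then show that a large value of $f$ would have to spread to more than $n$ observations.

**Step 1: The bootstrap preserves positive definiteness.** Write $f=\int_0^\infty f_t\,dt$, where $f_t=\operatorname{sign}(f)1\{|f|>t\}$. Let $n_t=\#\{i:|f(z_i)|>t\}$. For $t\le t'$, both $f_t$ and $f_{t'}$ are signed sums of at most $j\le Cn_t/k$ indicators of disjoint boxes. Given the data, there are at most $n^{Cj}$ such pairs of vectors for each $j\le n$.

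Apply Lemma A.1(b) with $u=Cj\log n$ to the bounded products $(Wf_t)_r(Wf_{t'})_r$, whose $\ell_1$ norm is at most $Cn_{t'}$. Combine this with the trivial bound from $\max_rn_{rb}\le C\log n$. Simultaneously for all partitions and all $f$,
$$|f_t^T(Q_b-Q)f_{t'}|\le C\log n\,\min\Big\{\sqrt{\frac{n_tn_{t'}}k}+\frac{n_t}k,\ n_{t'}\Big\}\le\frac{C\log n}{k^{1/4}}\,n_t^{1/4}n_{t'}^{3/4}.$$
The weighted arithmetic–geometric mean inequality gives
$$n_t^{1/4}n_{t'}^{3/4}\le n_t(t/t')^{3/2}+n_{t'}(t'/t)^{1/2}.$$
The integral of the right side over $0<t<t'$ is $2\int_0^\infty2tn_t\,dt=2\|f\|_2^2$. Since $k^{-1/4}\log n\to0$, for large $n$ we get
$$f^TQ_bf\ge\|f\|_2^2/(2C_0) \tag{16}$$
for every $f$ constant on the leaves.

**Step 2: A mean-square bound at each location.** We use exponential weights, following Combes and Thomas [4]. Index vectors and matrices by leaves, and put
$$T_{RR'}=\frac{1_R^TQ_b1_{R'}}{\sqrt{n(R)n(R')}},\qquad\tilde f_R=\sqrt{n(R)}\,f(R).$$
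By (16), $T\succeq cI$. By (4) and the Schur test, the entrywise absolute value of $T$ has operator norm at most $C$. By definition, $|(T\tilde f)_R|\le\varrho\sqrt{n(R)}$.

Fix $s\in\mathcal S$. Let $\Theta$ be diagonal, with entry $\exp\{-\kappa\operatorname{dist}(s,S)/\ell\}$ at $R=A\times S$. If $T_{RR'}\ne0$, the two distances differ by at most $3C_0\ell$. Thus $\|\Theta T\Theta^{-1}-T\|_{op}\le c/2$ for a small constant $\kappa>0$. It follows that
$$\|\Theta\tilde f\|_2^2\le C\|\Theta T\tilde f\|_2^2\le C\varrho^2\sum_i\exp(-2\kappa|s-s_i|/\ell)\le C\varrho^2\lambda\ell^d,$$
where the last step uses Assumption 2.

The covariate parts $A$ of the leaves with $s\in S$ partition $\mathcal X$. These leaves have weight one and satisfy $n(R)\ge c\lambda\ell^d\operatorname{vol}(A)$. Hence
$$\sup_s\int_{\mathcal X}f(x,s)^2dx\le C\varrho^2. \tag{17}$$

**Step 3: Few links join small unions of leaves.** For unions of leaves $U\subset V$, define
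$$\mathcal E(U,V)=\sum_{i\ne i'}(Q_b^+)_{ii'}1\{z_i\in U,\ z_{i'}\in V\},\qquad\langle V\rangle=\sup_s\operatorname{vol}\{x:(x,s)\in V\}.$$
We claim that, with high probability and for all partitions,
$$\mathcal E(U,V)\le Cn(U)\langle V\rangle+Cn(V)\frac{\log n}k. \tag{18}$$

Suppose $V$ consists of $j$ leaves, so that $j\le Cn(V)/k$. Round their covariate sides outward to multiples of $1/n$, obtaining sets $U'$ and $V'$. Identify spatial boxes that contain the same sites. Then $(U',V')$ belongs to a nonrandom family of at most $n^{Cj}$ pairs.

Let $J_r$ be the support of row $r$ of $W$. For a fixed pair in this family, let $y_r$ indicate that $z_i\in U'$ and $z_{i'}\in V'$ for some distinct $i,i'\in J_r$. Greedy coloring splits the rows into at most $C_0^2$ classes, each with disjoint supports. Within a class the $y_r$ are independent. Bernstein's inequality in each class, Lemma A.1(b) and a union bound give
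$$\mathcal E(U,V)\le C\sum_rn_{rb}y_r\le C\sum_r\sum_{i\ne i'\in J_r}P_i(U')P_{i'}(V')+Cj\log n,$$
where $P_i$ is the law of $z_i$.

The double sum has at most $Cn$ terms, and rounding changes each by at most $Cj/n$. Each index occurs in at most $C$ terms. Moreover, $P_{i'}(V)\le C_0\langle V\rangle$, and $\sum_iP_i(U)\le Cn(U)$ by (4). This proves (18).

**Step 4: Iteration over level sets.** Let $U_t=\{|f|\ge t\}$. Applying (16) to $1_R$ gives $1_R^TQ_b1_R\ge cn(R)$. Therefore
$$cn(R)|f(R)|\le\varrho\,n(R)+\sum_{z_i\in R,\ z_{i'}\notin R}(Q_b^+)_{ii'}|f(z_{i'})| .$$
Sum over the leaves in $U_t$. For $0<\sigma<1$, use $|f|\le\sigma t+1_{U_{\sigma t}}$ and (4) to obtain
$$ct\,n(U_t)\le(\varrho+C\sigma t)\,n(U_t)+\mathcal E(U_t,U_{\sigma t}).$$
Fix $\sigma$ with $C\sigma\le c/2$. By (17), $\langle U_{\sigma t}\rangle\le C\varrho^2/(\sigma t)^2$. Thus (18) yields
$$\frac{ct}2\,n(U_t)\le\Big\{\varrho+\frac{C\varrho^2}{(\sigma t)^2}\Big\}n(U_t)+C\frac{\log n}k\,n(U_{\sigma t}).$$

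Let $J=\lfloor2C_0\rfloor+1$. If $\varrho$ is below a sufficiently small constant, the term in braces is at most $ct/4$ for all $t\in[\sigma^J,1]$. For large $n$, it follows that $n(U_{\sigma t})\ge\sqrt k\,n(U_t)$ for these $t$. Since $n(U_1)\ge1$, iterating $J$ times gives $n\ge k^{J/2}>n$, a contradiction. Hence $\varrho\ge c$. ∎

**Lemma A.3** *Let $(w_i)_{i\in I}\sim N(0,\Sigma_I)$, let the $\psi_i$ be continuously differentiable, and put $H=\sum_{i\in I}\psi_i(w_i)$. For $u\ge2$, each of the following holds with probability at least $1-\exp(-u)$.*

*(a) If $|\psi_i'|\le1$, then $|H-\mathbb EH|\le C\sqrt{u|I|\,\|\Sigma_I\|_{op}}$.*

*(b) If $|\psi_i''|\le1$ and $\mathbb E\psi_i'(w_i)=0$, then $|H-\mathbb EH|\le C(\sqrt u\,\|\Sigma_I\|_F+u\|\Sigma_I\|_{op})$.*

**[Proof of Lemma A.3]** Part (b) is an instance of the higher-order concentration method of [1], and we include the short argument. Write $w=\Sigma_I^{1/2}\xi$ with $\xi$ standard normal. Pisier's inequality [12] states that, for locally Lipschitz integrable functions of $\xi$,
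$$\|H-\mathbb EH\|_{L^u}\le C\sqrt u\,\big\|\,\|\nabla_\xi H\|_2\,\big\|_{L^u}.$$
In (a), $\|\nabla_\xi H\|_2^2\le|I|\,\|\Sigma_I\|_{op}$.

In (b), the $\psi_i'$ are $1$-Lipschitz, so Gaussian interpolation gives $|\operatorname{Cov}(\psi_i'(w_i),\psi_j'(w_j))|\le|\Sigma_{ij}|$. These variables are centered, and hence
$$\mathbb E\|\nabla_\xi H\|_2^2=\sum_{i,j}\Sigma_{ij}\,\mathbb E\{\psi_i'(w_i)\psi_j'(w_j)\}\le\|\Sigma_I\|_F^2 .$$
The function $\|\nabla_\xi H\|_2$ is $\|\Sigma_I\|_{op}$-Lipschitz in $\xi$. A second use of Pisier's inequality bounds its $L^u$ norm by $\|\Sigma_I\|_F+C\sqrt u\,\|\Sigma_I\|_{op}$. Markov's inequality for the $u$-th moment finishes both parts. ∎
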